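# Exact Limits of Uniform Validity of the Subsampling Test for Cycles in Almost Periodically Correlated Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Lenart and Pipień detect cycles in the mean of an almost periodically correlated (APC) series by a subsampling test, justified for one law and one frequency at a time. We determine how far this guarantee can be made uniform, assuming $2+\gamma$ moments, a matching strong mixing rate and a positive spectral density. Consider families of laws in which these conditions, and the convergence of averaged autocovariances, hold uniformly. The test keeps its asymptotic level $\alpha$ over every such family, uniformly in frequencies with negligible leakage from the mean, if and only if
$$\alpha\in\big(0,\;2\Phi(-\sqrt3)\big]\cup\Big[2\Phi\big(-\sqrt{1+\sqrt2}\,\big),\;e^{-2}\Big]\approx(0,\,0.0833]\cup[0.1202,\,0.1353].$$
In the gap the level is exceeded, by at most $0.001$. For a single law the condition is $\alpha\le e^{-2}$. We also find how far the tested frequency must be from the true ones. With the best block length, the critical order is $n^{-3/4}$ for finitely many cycles and $n^{-1/2}$ for a general almost periodic mean.

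**Keywords:** business cycle, almost periodically correlated time series, subsampling, asymptotic size, frequency resolution.

## 1 Introduction

The length of a business cycle is not known beforehand, so a test for its presence is applied across a band of frequencies. Lenart and Pipień (2013) do this for Polish industrial production. They compare the modulus of a demeaned Fourier sum with its subsampling quantile, and their Theorem 8.2 proves consistency at a fixed frequency. The band, however, contains cycles longer than a subsample, frequencies close to true cycles, and frequencies that may resonate with the autocovariance.

Resampling for APC series has also been studied by Synowiecki (2007), Lenart (2011, 2013, 2018) and Lenart and Pipień (2017). To our knowledge, the subsampling results for Fourier coefficients of the mean all keep the law and the frequency fixed. In other problems pointwise consistency is known not to control the size of a subsampling test; see Andrews and Guggenberger (2010), whose method of drifting sequences we use, and Romano and Shaikh (2012).

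Our aim is to find the exact range in which the test is uniformly valid. A Fourier sum is approximately a planar Gaussian vector, and its eccentricity may differ between subsamples and the full sample. Validity therefore depends on how a Gaussian tail varies with eccentricity.

For one law, monotonicity of the tail is enough. This is due to Bock, Diaconis, Huffer and Perlman (1987); for extensions see Székely and Bakirov (2003) and Roosta-Khorasani and Székely (2015). For a family of laws, the subsampling distribution is a mixture and we need a supporting line inequality instead. We prove it at exactly the levels where it is true, and these do not form an interval. The endpoint $2\Phi(-\sqrt3)$ also occurs for a different test, Student's test with unequal variances (Bakirov and Székely, 2006; Ibragimov and Müller, 2010).

We then determine the frequency resolution of the test. Here the order $b\asymp\sqrt n$ of the block length chosen by Lenart and Pipień is critical: from this order on, a true cycle produces false ones at distance of order $n^{-1/2}$.

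## 2 Basic notation and definitions

A real series $\{X_t:t\in\mathbb Z\}$ is APC if $\mu(t)=EX_t$ and each $B(t,\tau)=\operatorname{cov}(X_t,X_{t+\tau})$ are almost periodic in $t$ (Corduneanu, 1989). Their Fourier coefficients are denoted by $m(\psi)$ and $a(\lambda,\tau)$. Put
$$Z_t=X_t-\mu(t),\qquad \Psi_*=\{\psi\in(0,2\pi):m(\psi)\ne0\},\qquad F(\psi)=\sum_\tau a(0,\tau)e^{-i\psi\tau}.$$
Distances between frequencies are taken modulo $2\pi$, and $\Phi$ is the standard normal distribution function. We fix a band $K=[0,\bar\psi]$ with $0<\bar\psi\le\pi$. Lenart and Pipień take $\bar\psi=0.35$.

**Definition 2.1.** A family $\mathcal P$ of laws of APC series is *regular* if the following hold.

- (a) For some $\gamma>0$, $\sup_{P,t}E_P|X_t|^{2+\gamma}<\infty$ and $\sum_k\omega(k)^{\gamma/(2+\gamma)}<\infty$. Here $\omega(k)$ is the supremum over $\mathcal P$ of the strong mixing coefficients at lag $k\ge1$, and $\omega(0)=1$.
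- (b) For each $\tau$, $\ell^{-1}\sum_{t=j+1}^{j+\ell}B(t,\tau)\to a(0,\tau)$ as $\ell\to\infty$, uniformly in $j$ and $P$.
- (c) $F$ is bounded away from zero on $K$, uniformly in $P$.

A law $P$ is regular if $\{P\}$ is regular.

For one law, (b) is automatic. For a family it follows from a common bound on $\sum_{\lambda\ne0}|a(\lambda,\tau)\operatorname{cosec}(\lambda/2)|$, the sum in assumption (A3) of Lenart (2011) at zero. No summability is imposed on $m(\cdot)$.

## 3 Testing problem

Fix $\alpha\in(0,1)$ and block lengths $b=b(n)\to\infty$ with $b/n\to0$. Define
$$\hat r^{j,\ell}_n(\psi)=\frac1\ell\sum_{t=j+1}^{j+\ell}(X_t-\bar X_n)e^{-i\psi t},\qquad \Pi_n=\sqrt n\,|\hat r_n^{0,n}(\psi)|.$$
Let $g_n$ be the empirical $(1-\alpha)$-quantile of $\sqrt b\,|\hat r_n^{j,b}(\psi)|$, $0\le j\le n-b$. The algorithm in Section 5.2 of Lenart and Pipień (2013) rejects $m(\psi)=0$ when $\Pi_n>g_n$. The centred version in their Theorem 8.2 rejects when $(1+\sqrt{b/n})\Pi_n>g_n$. We write $R_n(\psi)$ for either event. All our results and proofs apply to both.

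Let $\beta_n=\sqrt n\,E_P\hat r_n^{0,n}(\psi)$. Fix any nonnegative sequence $\epsilon_n\to0$ and define
$$\operatorname{Size}(\mathcal P)=\limsup_{n\to\infty}\ \sup\{P(R_n(\psi)):P\in\mathcal P,\ \psi\in K,\ |\beta_n|\le\epsilon_n\}.$$
For a constant mean, every frequency is included.

Assumption 8.1 of Lenart and Pipień says that for every $x$,
$$M(x)=\sum_{\lambda\in\Psi_*\setminus\{x\}}|m(\lambda)\operatorname{cosec}((\lambda-x)/2)|<\infty.\tag{1}$$
Under (1), summing geometric series gives $|\beta_n|\le(M(\psi)+M(0))/\sqrt n$ for $\psi\notin\Psi_*$. Thus with $\epsilon_n=n^{-1/4}$, each of their fixed null hypotheses is eventually included. The subsample statistics may have arbitrarily large bias.

## 4 Subsampling procedure and uniform validity

Proofs are given in the Appendix.

### 4.1 Admissible levels

Put
$$\alpha_1=2\Phi(-\sqrt3),\qquad \alpha_2=2\Phi\big(-\sqrt{1+\sqrt2}\,\big),\qquad \mathcal A=(0,\alpha_1]\cup[\alpha_2,e^{-2}].$$

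**Theorem 4.1.** For any sequences $b$ and $\epsilon_n$ as above:

- (i) If $\alpha\in\mathcal A$, then $\operatorname{Size}(\mathcal P)\le\alpha$ for every regular family.
- (ii) If $\alpha\notin\mathcal A$, then $\operatorname{Size}(\mathcal P)>\alpha$ for some regular family of zero-mean, 1-dependent Gaussian series. The excess can be produced at any prescribed frequency $\psi_0\in(0,\bar\psi)$.
- (iii) If $\alpha\le e^{-2}$, then $\operatorname{Size}(\mathcal P)\le\alpha+0.001$ for every regular family.

When only the frequency varies, the gap closes.

**Theorem 4.2.** Let $P$ be a regular law. If $\alpha\le e^{-2}$, then $\operatorname{Size}(\{P\})\le\alpha$. If $\alpha>e^{-2}$ and the mean is constant, then $\operatorname{Size}(\{P\})>\alpha$.

### 4.2 Frequency resolution

Near a true cycle, $\beta_n$ need not be small. Call a positive sequence $\delta_n\to0$ a *safe radius* for $P$ if
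$$\limsup_{n\to\infty}\ \sup\{P(R_n(\psi)):\psi\in K,\ \operatorname{dist}(\psi,\Psi_*)\ge\delta_n\}\le\alpha.$$
Consider the condition
$$\min(b,1/\delta_n)=o(\sqrt n).\tag{2}$$

**Theorem 4.3.** Let $\alpha\le e^{-2}$.

- (i) The radius $\delta_n$ is safe for every regular law with finite $\Psi_*$ if (2) holds and $\liminf\delta_n\sqrt{nb}>2$. It is safe for every such law only if (2) holds and $\liminf\delta_n\sqrt{nb}\ge2$.
- (ii) The radius $\delta_n$ is safe for every regular law if and only if (2) holds and $\liminf\delta_n\sqrt n>0$. These conditions remain necessary for Gaussian white noise plus a mean satisfying (1).

Consequently, some block length makes $\delta_n$ safe in (i) if and only if $n^{3/4}\delta_n\to\infty$. Indeed, in that case we can take $b=o(\sqrt n)$ with $b\ge9/(n\delta_n^2)$. If instead $\delta_n=O(n^{-3/4})$ along a subsequence, then (2) forces $\delta_n\sqrt{nb}\to0$ along it.

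## 5 Illustration

Lenart and Pipień use the levels 8%, 5% and 1%. All three belong to $\mathcal A$, while 10% does not. For their choice $b=2.5\sqrt n$, a radius is safe for all regular laws with finitely many cycles exactly when $\sqrt n\,\delta_n\to\infty$. Shortening the blocks to $b\sim\sqrt n/\log n$ makes the radius $n^{-3/4}\log n$ safe for these laws.

Their blocks cover about 32 months, less than the reported cycles of 3.4 and 8.5 years. The next example describes cycles much longer than a block.

**Example 5.1.** Take a regular law with constant mean and $\psi_n=(nb)^{-1/2}$. By Lemma 7.4 and (10) below, $\Pi_n^2/F(0)$ is asymptotically standard exponential, while $g_n^2/F(0)$ tends to the $(1-\alpha)$-quantile of $\chi_1^2$. At nominal levels 8%, 5% and 1%, the rejection probabilities tend to about 4.7%, 2.1% and 0.13%. Hence no block length makes subsampling *consistent* uniformly in frequency, and the inequalities $\le\alpha$ above cannot be replaced by uniform convergence to $\alpha$.

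## 6 Concluding remarks

For regular laws, the pointwise theorem of Lenart and Pipień extends to uniform control of the level, with exact restrictions on the level, the block length and the distance from true cycles. The only boundary left undecided is $\liminf\delta_n\sqrt{nb}=2$ in Theorem 4.3(i). Our lower bounds concern this test. Our upper bounds concern its largest rejection probability at an individual frequency, and do not control the probability of some false rejection in the whole band.

## 7 Appendix

### 7.1 The Gaussian tail

Let $\xi_1,\xi_2$ be independent standard normal variables. For $|\rho|\le1$ and $x>0$ put
$$G_\rho=\sqrt{\tfrac{1+\rho}2}\,\xi_1+i\sqrt{\tfrac{1-\rho}2}\,\xi_2,\qquad T(x,\rho)=P(|G_\rho|^2>x).$$
Polar coordinates for $(\xi_1,\xi_2)$ give
$$T(x,\rho)=\frac1{2\pi}\int_0^{2\pi}\exp\Big(-\frac{x}{1+\rho\cos\phi}\Big)d\phi.\tag{3}$$
Thus $T$ is smooth on $(0,\infty)\times[-1,1]$, even in $\rho$ and strictly decreasing in $x$. Also $T(x,0)=e^{-x}$ and $T(x,1)=2\Phi(-\sqrt x)$.

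**Lemma 7.1.**

- (i) For $x\ge2$, $T(x,\cdot)$ is nondecreasing on $[0,1]$. For $x<2$, $T_{\rho\rho}(x,0)<0$.
- (ii) For $x\in[2,1+\sqrt2]\cup[3,\infty)$, $T(x,\cdot)$ is convex. For $1+\sqrt2<x<3$, $T_{\rho\rho}(x,1)<0$.
- (iii) For $\rho_0,\rho\in[0,1]$ let
$$\Delta=T(x,\rho)-T(x,\rho_0)-T_\rho(x,\rho_0)(\rho-\rho_0).$$
If $T(x,\rho_0)\in\mathcal A$, then $x\ge2$ and $\Delta\ge0$. For every $x\ge2$, $\Delta\ge-0.001$.

The monotonicity in (i) is due to Bock et al. (1987). It also follows from the argument below.

**Proof.** By (3), $T_{\rho\rho}(x,0)=\frac12x(x-2)e^{-x}$, which settles $x<2$. The claims at $x=2$ follow by continuity, so let $x>2$.

*Step 1: a differential equation.* Write $r=\rho^2$, $s=1-r$ and $v=T_\rho(x,\cdot)$, with $0<\rho<1$. Primes denote derivatives in $\rho$.

The joint density of $(|G_\rho|^2,\arg G_\rho)$ at $(x,\theta)$ is $(2\pi\sqrt s)^{-1}e^{-x(1-\rho\cos2\theta)/s}$. At that point,
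$$\partial_\rho|G_\rho|^2=(\xi_1^2-\xi_2^2)/2=x(\cos2\theta-\rho)/s.$$
Integrating their product over $\theta$ gives
$$v=xs^{-3/2}e^{-x/s}\,[I_1(\rho x/s)-\rho I_0(\rho x/s)],$$
where $I_0,I_1$ are modified Bessel functions. Put
$$J=xs^{-3/2}e^{-x/s}I_0(\rho x/s),\qquad L=x-2+xr,\qquad N=1+3(x-1)r+(x+2)r^2.$$
The identities $dI_0/dz=I_1$ and $dI_1/dz=I_0-I_1/z$ yield
$$\rho s^2v'=\rho sLJ-Nv,\qquad s^2J'=(3-x)\rho sJ+x(1+r)v.$$
Eliminating $J$, we obtain
$$rs^2L\,v''+\rho A\,v'=p\,v,\tag{4}$$
where
$$A=L[N-(5-x)rs]-2xrs^2,$$
$$sp=2xrsN+L\big[(1-xr)N+xr(1+r)L-2rs\,\partial_rN\big].$$
With $c_0=x-2$, these expand to
$$A=c_0+(4c_0^2-x)r+(4x^2+3x-14)r^2+5xr^3,\qquad p=c_0+c_1r+c_2r^2-4xr^3,$$
$$c_1=(x-1)(x-3)(x-4)+4,\qquad c_2=(x-2)(x^2-6)+4.$$
Both $c_1$ and $c_2$ exceed 3 for $x>2$, and $c_1\ge4$ for $2<x\le3$. At $r=1$,
$$A(1)=8x(x-1),\qquad p(1)=2(x-3)(x^2-2x-1).\tag{5}$$
We will use the identity
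$$p=r^3p(1)+c_0(1-r^3)+c_1r(1-r^2)+c_2r^2s.\tag{6}$$

Near zero, $v>0$, and $\eta=v'/v\to+\infty$ as $\rho\downarrow0$. As long as $v>0$, (4) gives
$$\eta'=\frac{p-\rho A\eta}{rs^2L}-\eta^2.\tag{7}$$
We bound $\eta$ below by barriers, a standard device for ratios of Bessel functions. Any finite lower bound on $\eta$ also keeps $v$ positive up to and including $\rho=1$.

*Step 2: convexity.* If $x\le1+\sqrt2$ or $x\ge3$, then $p>0$ on $(0,1)$ by (5) and (6). At a first zero of $\eta$, (7) would give $\eta'>0$, which is impossible. Hence $v>0$ and $v'>0$ on $(0,1)$.

*Step 3: a barrier for $2<x<3$.* Let $\varepsilon=3-x$ and
$$\eta_0(\rho)=\tfrac3{16}(1-\rho)-\tfrac\varepsilon{12}.$$
We claim that $\eta>\eta_0$ on $(0,1)$. By (6) and the formula for $A$,
$$p\ge r^3p(1)+s(c_0+4r+7r^2),\qquad A\le c_0+r+46r^2,$$
$$A-r^2A(1)=c_0(1-r^2)+(4c_0^2-x)rs-5xr^2s\ge-18rs.$$
The last bound implies $\rho A\ge r^3A(1)-18rs$. Also $\rho(1-\rho)\le s/2$, and by (5),
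$$p(1)+\tfrac{\varepsilon}{12}A(1)=\tfrac23\varepsilon^2(2x+1)\ge0.$$
Combining these gives
$$p-\rho A\eta_0\ge s\Big[c_0+4r+7r^2-\tfrac32r-\tfrac3{32}(c_0+r+46r^2)\Big]\ge0.$$
At a first point where $\eta=\eta_0$, (7) would give $\eta'\ge-\eta_0^2>-\frac3{16}=\eta_0'$, which is impossible. This proves the claim.

Steps 2 and 3 show that $v>0$ on $(0,1]$, proving (i). Letting $\rho\to1$ in (4) gives $A(1)v'(1)=p(1)v(1)$. Together with (5) and Step 2, this proves (ii).

*Step 4: supporting lines.* Suppose $T(x,\rho_0)\in\mathcal A$. By (i), $T(2,\rho_0)\ge e^{-2}$, so $x\ge2$.

If $T(x,\rho_0)\ge\alpha_2$, then $x\le1+\sqrt2$, because $T(1+\sqrt2,\rho_0)\le T(1+\sqrt2,1)=\alpha_2$. Convexity then gives $\Delta\ge0$, as it does for $x\ge3$.

There remains the case $T(x,\rho_0)\le\alpha_1$ with $2<x<3$. Since $|G_{\rho_0}|^2\ge(1+\rho_0)\xi_1^2/2$, we have $2x/(1+\rho_0)\ge3$. Equivalently, $1-\rho_0\ge2\varepsilon/3$. Note that $\eta_0(u)\ge0$ exactly when $1-u\ge4\varepsilon/9$. Thus $v$ increases on $[0,\rho_0]$, so $\Delta\ge0$ for $\rho\le\rho_0$. If $\rho_0=0$, then $\Delta\ge0$ by (i).

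For $\rho>\rho_0>0$, the inequality $z-1\ge\log z$ gives
$$\frac{\Delta}{v(\rho_0)}\ge\int_{\rho_0}^\rho\log\frac{v(u)}{v(\rho_0)}\,du=\int_{\rho_0}^\rho(\rho-u)\eta(u)\,du\ge\frac{(\rho-\rho_0)^2}2\,\eta_0\Big(\frac{2\rho_0+\rho}3\Big).$$
The right side is nonnegative, since $1-(2\rho_0+\rho)/3\ge\frac23(1-\rho_0)\ge4\varepsilon/9$.

For the last assertion only $1+\sqrt2<x<3$ matters. Differentiating (3) gives $v\le4e^{-2}/(\pi x)<0.09$. The negative part of $\eta_0$ has integral $\varepsilon^2/54<0.007$. Since $T_{\rho\rho}=v\eta$, Taylor's formula gives $\Delta\ge-0.09\cdot0.007>-0.001$. ∎

### 7.2 Approximation of the test

Write $D_{j,\ell}(u)=\ell^{-1}\sum_{t=j+1}^{j+\ell}e^{-iut}$. Its modulus $|\sin(\ell u/2)|/(\ell|\sin(u/2)|)$ does not depend on $j$. The next two lemmas are standard, and we give their short proofs in the form needed here.

**Lemma 7.2.** Let $h$ be a complex almost periodic function with Fourier coefficients $\hat h$.

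- (i) If $\lambda_n\to\lambda$ and $\ell\to\infty$, then uniformly in $j$,
$$\frac1\ell\sum_{t=j+1}^{j+\ell}h(t)e^{-i\lambda_nt}=\hat h(\lambda)D_{j,\ell}(\lambda_n-\lambda)+o(1).$$
- (ii) (Bohr's inequality.) If all frequencies of $h$ are at distance at least $u\in(0,1]$ from $\psi$, then every sum of consecutive terms $h(t)e^{-i\psi t}$ has modulus at most $C\|h\|_\infty/u$, with $C$ absolute.

**Proof.** Part (i) holds for trigonometric polynomials and extends by uniform approximation.

For (ii) we may take $\psi=0$. Let $\chi$ be a fixed smooth function supported in $(-1,1)$ with $\chi(0)=1$. Let $k_j$ be the Fourier coefficients of $\chi(\cdot/u)$ on $[-\pi,\pi]$. Then $\sum k_j=1$ and $\sum|jk_j|\le C/u$. All Fourier coefficients of $h*k$ vanish, so $h*k=0$ and
$$h(t)=\sum_jk_j\,(h(t)-h(t-j)).$$
Summing over an interval gives the bound $2\|h\|_\infty\sum|jk_j|$. ∎

**Lemma 7.3.** Let $P_n$ belong to a regular family. Let $S_n=\ell^{-1/2}\sum w_{n,t}Z_t$, where the sum runs over $\ell\to\infty$ consecutive integers and the complex weights are uniformly bounded. Then $E|S_n|^2\le C\max_t|w_{n,t}|^2$. If $E|S_n|^2$ and $ES_n^2$ converge, then $S_n$ converges to the centred Gaussian law on $\mathbb C$ with the limiting moments.

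**Proof.** We use the usual mixing inequalities (Doukhan, 1994). Davydov's inequality gives
$$|B(t,\tau)|\le C\omega(|\tau|)^{\gamma/(2+\gamma)},\tag{8}$$
which proves the variance bound.

By the Cramér–Wold device we may take real weights. Truncating $Z_t$ at height $H$ and recentring leaves a remainder of variance at most $C\sum_k\min\{H^{-\gamma},\omega(k)^{\gamma/(2+\gamma)}\}$. This tends to zero as $H\to\infty$, so we may assume the variables are bounded.

By (a) and monotonicity, $\omega(k)=O(k^{-\kappa})$ for some $\kappa\in(1,2)$. A sum of $d$ consecutive terms therefore has fourth moment at most
$$C\Big(d^2+d\sum_{k\le d}k^2\omega(k)\Big)\le Cd^{4-\kappa}.$$
Use blocks of length $d=\lfloor\sqrt\ell\rfloor$ separated by gaps of length $d'=\lfloor d/\log d\rfloor$. The gaps and the incomplete block contribute variance $o(1)$. Replacing the blocks by independent copies changes the characteristic function by $O(d\,\omega(d'))=o(1)$. The Lyapunov sum is $O(d^{1-\kappa})=o(1)$. ∎

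Now take $P_n$ in a regular family and $\psi_n\in K$. The test is scale invariant, and $F$ is bounded above and below on $K$, so we normalise $F_{P_n}(\psi_n)=1$. Put
$$V_{j,\ell}=\ell^{-1/2}\sum_{t=j+1}^{j+\ell}Z_te^{-i\psi_nt},\qquad \rho_{n,j}=\frac{|EV_{j,b}^2|}{E|V_{j,b}|^2},$$
$$\theta_j=\sqrt b\,E\hat r_n^{j,b}(\psi_n),\qquad W_n=\sqrt n\,\hat r_n^{0,n}(\psi_n)-\beta_n.$$

**Lemma 7.4.** Every subsequence has a further subsequence along which the following hold.

- (i) The empirical law of $\rho_{n,j}$, $0\le j\le n-b$, converges to a law $\nu$ on $[0,1]$. Also $|W_n|\Rightarrow\sigma|G_{\rho_0}|$ with $0\le\sigma\le1$ and $0\le\rho_0\le\int\rho\,d\nu$. If $n\psi_n\to\infty$, then $\sigma=1$ and $\rho_0=\lim|EV_{0,n}^2|$.
- (ii) Let $x_\nu$ solve $\int T(x_\nu,\rho)\,d\nu(\rho)=\alpha$. Then $g_n^2\ge x_\nu-o_p(1)$. If $\max_j|\theta_j|\to0$, then $g_n^2\to x_\nu$ in probability.
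- (iii) The average over $j$ of $|\sqrt b\,\hat r_n^{j,b}(\psi_n)-\theta_j|^2$ is $O_p(1)$.

**Proof.** By (8) and (b), as $\ell\to\infty$ and uniformly in $j$,
$$E|V_{j,\ell}|^2=1+o(1),\qquad EV_{j,\ell}^2=\frac1\ell\sum_{t=j+1}^{j+\ell}e^{-2i\psi_nt}\sum_\tau B(t,\tau)e^{-i\psi_n\tau}+o(1).\tag{9}$$
The summands in $t$ are bounded and $b/n\to0$. Hence $EV_{0,n}^2$ equals the average of the $EV_{j,b}^2$ up to $o(1)$.

We have $W_n=V_{0,n}-\sqrt n\,\bar Z_nD_{0,n}(\psi_n)$. If $n\psi_n\to\infty$, the last term is $o_p(1)$. Part (i) then follows from Lemma 7.3 and the triangle inequality.

If $n\psi_n=O(1)$, then $e^{i\psi_nj}V_{j,b}$ is within $O(b/n)$ of a real variable in $L^2$. Thus $\nu$ is the point mass at 1. The weights $w_t=e^{-i\psi_nt}-D_{0,n}(\psi_n)$ of $W_n$ have increments $O(1/n)$. Applying (b) on stretches of length $\lfloor\sqrt n\rfloor$, and using (8), gives
$$E|W_n|^2=F(0)\,\frac1n\sum_t|w_t|^2+o(1)=1-|D_{0,n}(\psi_n)|^2+o(1).$$
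So (i) holds in this case too.

Next,
$$|\sqrt b\,\hat r_n^{j,b}(\psi_n)-V_{j,b}-\theta_j|\le\sqrt b\,|\bar Z_n|=o_p(1),$$
which with (9) proves (iii).

Anderson's (1955) inequality says that shifting a centred Gaussian law cannot increase the mass of a centred disc. Together with Lemma 7.3 it gives, for fixed $x>0$,
$$P(|V_{j,b}+\theta|^2>x)\ge T(x,\rho_{n,j})-o(1)$$
uniformly in $j$ and $\theta\in\mathbb C$. To check uniformity, pass to a subsequence on which the second moments converge and $\theta$ either converges or tends to infinity. If $\theta\to0$, the same argument gives equality up to $o(1)$.

The average of the indicators $\mathbf 1\{|V_{j,b}+\theta_j|^2>x\}$ has variance $O((b+\sum_k\omega(k))/n)=o(1)$. Since $\int T(x,\rho)\,d\nu$ is continuous and strictly decreasing in $x$, (ii) follows. ∎

### 7.3 Proofs of the theorems

**Proof of Theorem 4.1.** Choose $(P_n,\psi_n)$ along a subsequence attaining the size, and apply Lemma 7.4. Since $\beta_n\to0$,
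$$\operatorname{Size}(\mathcal P)\le T(x_\nu,\rho_0).$$

Let $\alpha\in\mathcal A$, and define $x_0$ by $T(x_0,\rho_0)=\alpha$. By Lemma 7.1,
$$\int T(x_0,\rho)\,d\nu\ge\alpha+T_\rho(x_0,\rho_0)\Big(\int\rho\,d\nu-\rho_0\Big)\ge\alpha.$$
Hence $x_\nu\ge x_0$, which proves (i).

If $\alpha\le e^{-2}$, then $x_\nu\ge2$, because $T(2,\rho)\ge e^{-2}$. Integrating $\Delta\ge-0.001$ at $x=x_\nu$ proves (iii).

For (ii), let $\alpha\notin\mathcal A$. There are $x_0>0$ and $\rho_0\in[0,1)$ such that
$$T(x_0,\rho_0)=\alpha,\qquad T_{\rho\rho}(x_0,\rho_0)<0.$$
For $\alpha>e^{-2}$, take $\rho_0=0$. For $\alpha_1<\alpha<\alpha_2$, take $\rho_0$ close to 1 and use Lemma 7.1(ii) and continuity. Fix $c>0$ so small that $T(x_0,\cdot)$ is strictly concave on $[\rho_0-c,\rho_0+c]\subset(-1,1)$.

For an integer $k$, let $\zeta_t$ be independent, with the law of $G_{\rho_0+c\cos(2\pi t/k)}$. Let $P_k$ be the law of
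$$X_t=\operatorname{Im}\big(\zeta_te^{i\psi_0(t-1)}-\zeta_{t+1}e^{i\psi_0(t+1)}\big).$$
This series is centred, Gaussian and 1-dependent. Its autocovariances are trigonometric polynomials whose nonzero frequencies lie among $\pm2\psi_0$ and $\pm2\psi_0\pm2\pi/k$. For $k\ge k_0$ these stay away from zero, and
$$F(\psi)=1-\cos\psi_0\cos\psi\ge1-|\cos\psi_0|>0.$$
Thus $\{P_k:k\ge k_0\}$ is regular.

In a Fourier sum at $\psi_0$, the terms containing $\bar\zeta_t$ telescope. For every interval $I$,
$$\sum_{t\in I}X_te^{-i\psi_0t}=-\sin\psi_0\sum_{t\in I}\zeta_t+O_{L^2}(1).$$
Take $k=n$. Lemma 7.4 applies with $\sigma=1$, the chosen $\rho_0$, and $\nu$ the law of $|\rho_0+c\cos2\pi U|$, where $U$ is uniform on $[0,1]$. Strict concavity and evenness give $\int T(x_0,\rho)\,d\nu<\alpha$, so $x_\nu<x_0$. The rejection probability tends to $T(x_\nu,\rho_0)>\alpha$. ∎

**Proof of Theorem 4.2.** Pass to a subsequence with $\psi_n\to\psi_0$. By (8), the function $h(t)=\sum_\tau B(t,\tau)e^{-i\psi_0\tau}$ is almost periodic. Formula (9) and Lemma 7.2(i) give, uniformly in $j$,
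$$\frac{|EV_{j,\ell}^2|}{E|V_{j,\ell}|^2}=\frac{|\hat h(2\psi_0)|}{F(\psi_0)}\,|D_{0,\ell}(2\psi_n-2\psi_0)|+o(1).\tag{10}$$
Hence $\nu$ is a point mass at some $\rho_1\ge\rho_0$. If $\alpha\le e^{-2}$, then $x_\nu\ge2$, and the size is at most $T(x_\nu,\rho_0)\le T(x_\nu,\rho_1)=\alpha$.

Now let $\alpha>e^{-2}$ and let the mean be constant. Put $x_0=\log(1/\alpha)<2$. By Lemma 7.1(i), some $\rho_1\in(0,1)$ satisfies $T(x_0,\rho_1)<\alpha$. Choose $u\in(0,\pi)$ with $\sin u/u=\rho_1$ and take $\psi_n=u/b$.

Here $\psi_0=0$ and $\hat h(0)=F(0)$. By (10), $\nu$ is the point mass at $\rho_1$ and $\rho_0=0$. Also $n\psi_n\to\infty$, so $\sigma=1$. Therefore $x_\nu<x_0$, and the rejection probability tends to $e^{-x_\nu}>\alpha$. ∎

**Proof of Theorem 4.3.**

*Step 1: sufficiency in (i) and (ii).* Take $\psi_n\in K$ with $\operatorname{dist}(\psi_n,\Psi_*)\ge\delta_n$. We may pass to subsequences freely, so assume $u_n=\psi_n-\psi_0\to0$ for some $\psi_0$. Put $m_*=m(\psi_0)$ if $\psi_0\ne0$, and $m_*=0$ otherwise. We claim that
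$$\beta_n=\sqrt n\,m_*D_{0,n}(u_n)+o(1).\tag{11}$$
With $h(t)=\mu(t)-m(0)-m_*e^{i\psi_0t}$ and $\bar\mu_n=E\bar X_n$, the error is
$$n^{-1/2}\sum_{t=1}^nh(t)e^{-i\psi_nt}-\sqrt n\,(\bar\mu_n-m(0))D_{0,n}(\psi_n).$$
For finite $\Psi_*$, both terms are $O(n^{-1/2})$.

In case (ii), $\delta_n\ge c/\sqrt n$ for some $c>0$. Approximate $h$ uniformly within $\varepsilon$ by a Bochner–Fejér polynomial, whose frequencies lie in $\Psi_*\setminus\{\psi_0\}$. The polynomial contributes $o(1)$ to the first term. By Lemma 7.2(ii), the remainder contributes at most $C\varepsilon/c$. Hence the first term tends to zero.

For the second term, suppose first that zero is not an accumulation point of $\Psi_*$. Then $\bar\mu_n-m(0)=O(1/n)$ by Lemma 7.2(ii). Otherwise $\psi_n\ge\delta_n$, so $\sqrt n\,D_{0,n}(\psi_n)=O(1)$, while $\bar\mu_n\to m(0)$. This proves (11).

If $m_*=0$ or $\sqrt n|u_n|\to\infty$, then $\beta_n\to0$ and Theorem 4.2 applies. In the remaining case, $m_*\ne0$ and $\delta_n\le|u_n|=O(n^{-1/2})$. Condition (2) then gives $b=o(\sqrt n)$, so $bu_n\to0$.

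By Lemma 7.2(i), $|\theta_j|/\sqrt b\to|m_*|$ uniformly in $j$, in the original scale of the series. By Lemma 7.4(iii), $g_n/\sqrt b\to|m_*|$ in probability. On the other hand, (11) gives
$$\frac{\Pi_n}{\sqrt b}\le\frac{(2+o(1))|m_*|}{\delta_n\sqrt{nb}}+o_p(1).$$
In both (i) and (ii) we have $\liminf\delta_n\sqrt{nb}>2$, so the rejection probability tends to zero.

*Step 2: necessity with one cycle.* Let $X_t=2m\cos(\psi_0t)+Z_t$, where $m>0$, $\psi_0\in(0,\bar\psi)$ and $Z_t$ is standard Gaussian white noise. At $\psi_n=\psi_0+u_n$ with $u_n\to0$,
$$|\beta_n|=m\sqrt n\,|D_{0,n}(u_n)|+o(1),\qquad |\theta_j|=m\sqrt b\,|D_{0,b}(u_n)|+o(1).$$

Suppose $\liminf\delta_n\sqrt{nb}<c<2$. Let $u_n$ be the least odd multiple of $\pi/n$ exceeding $c/\sqrt{nb}$. Then $u_n\sqrt{nb}\to c$, $bu_n\to0$, and $u_n\ge\delta_n$ infinitely often. In probability, $g_n/\sqrt b\to m$ and $\Pi_n/\sqrt b\to2m/c>m$. The rejection probability tends to one.

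Suppose instead that (2) fails. Along a subsequence, $b\ge c\sqrt n$ and $\delta_n\le1/(c\sqrt n)$ for some $c>0$. Round $1/(c\sqrt n)$ up to a multiple of $2\pi/b$, and then up to an odd multiple $u_n$ of $\pi/n$. Then
$$u_n\ge\delta_n,\qquad u_n\asymp n^{-1/2},\qquad |\sin(bu_n/2)|\le\pi b/n,\qquad |\sin(nu_n/2)|=1.$$
Consequently $\sqrt b\,|D_{0,b}(u_n)|=O(\sqrt{b/n})$, so $\max_j|\theta_j|\to0$ and $g_n^2\to\log(1/\alpha)$ in probability. Along a further subsequence, $|\beta_n|\to c'm$, where $c'>0$ does not depend on $m$. The rejection probability tends to $P(|G_0+c'm|^2>\log(1/\alpha))$, which exceeds $\alpha$ for large $m$.

This proves necessity in (i), and the necessity of (2) in (ii).

*Step 3: necessity with infinitely many cycles.* Suppose $\sqrt n\,\delta_n\to0$ along a subsequence. Let $u_n$ be the least odd multiple of $\pi/n$ exceeding $\max(\delta_n,n^{-3/4})$. Along that subsequence, $\sqrt n\,u_n\to0$ and $nu_n\to\infty$.

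Fix a smooth $2\pi$-periodic function $\chi$ with $\chi(0)=1$ that vanishes outside $[-\alpha,\alpha]$ modulo $2\pi$. Let $\chi_n$ be its Fourier partial sum of degree $\lfloor n^{1/4}\rfloor$. Then $\|\chi-\chi_n\|_\infty=O(1/n)$. For increasing $n_k$ from the subsequence, put
$$H_k(t)=k\sqrt{n_k}\,\chi_{n_k}(u_{n_k}t),\qquad h_k(t)=H_k(t)-H_k(t-1).$$
The polynomial $h_k$ has frequencies of modulus between $u_{n_k}$ and $n_k^{1/4}u_{n_k}$. The moduli of its coefficients sum to at most $Ck\sqrt{n_k}\,u_{n_k}$.

Put $c=\bar\psi/2$. Choose $n_k\ge k^2$ so large that this sum is at most $4^{-k}$ and $n_k^{1/4}u_{n_k}\le c2^{-k-3}$. Define
$$\lambda_k=c(1+2^{-k}),\qquad \mu(t)=\sum_{k\ge1}2\operatorname{Re}\big(h_k(t)e^{i\lambda_kt}\big),$$
and add standard Gaussian white noise. This law is regular.

The positive frequencies of the $l$-th term are at distance at least $c2^{-l-2}$ from $c$. For $k\ne l$, they are at distance at least $c2^{-\min(k,l)-2}$ from $\lambda_k$. The negative frequencies stay a fixed distance from all these points. Since $\sum_l4^{-l}2^l<\infty$, we obtain three facts.

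- Condition (1) holds at $\pm c$, the only accumulation points of $\Psi_*$, and hence everywhere.
- For large $k$, $\operatorname{dist}(\lambda_k,\Psi_*)\ge u_{n_k}\ge\delta_{n_k}$.
- Uniformly in $j$, $\ell$ and $k$, $\ \sum_{t=j+1}^{j+\ell}\mu(t)e^{-i\lambda_kt}=H_k(j+\ell)-H_k(j)+O(1)$.

Also $\bar\mu_n=O(1/n)$. Now test $\lambda_k$ at sample size $n=n_k$. Since $\chi(0)=1$ and $\chi(nu_n)=\chi(\pi)=0$, we have $\Pi_n=k+O_p(1)$.

In contrast, $\theta_j=O(b^{-1/2})$ unless $u_nj$ or $u_n(j+b)$ lies in $[-\alpha,\alpha]$ modulo $2\pi$. Because $u_n\to0$ and $nu_n\to\infty$, the proportion of such $j$ is at most $2\alpha/\pi+o(1)$. As $2\alpha/\pi<\alpha$, Lemma 7.4(iii) and Markov's inequality give $g_n=O_p(1)$. The rejection probability therefore tends to one along $n_k$, and $\delta_n$ is not safe. ∎
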